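# A Hyperbolic Variant of Stochastic Low-Rank Newton Descent Reaches Edge γ in Õ(k/γ²) Iterations for the Logistic and Calibrated Hinge Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Low-Rank Newton Descent (SLND) trains a linear classifier on $m$ examples with a preconditioner of rank $k$. Its known guarantee is $O(m/\gamma^2)$ iterations, provided that every example drawn gives a direction of edge at least $\gamma$. The edge is the slope of the risk divided by the mean absolute change of the margins. We give a variant of SLND that replaces $m$ by $k$ and needs no separability assumption. For the logistic and calibrated hinge losses, after a label-free preprocessing of $O(\log\log m)$ passes, it makes

$$O\Big(\frac{k}{\gamma^2}\,\log\frac k\delta\,\log^2\frac m{\gamma\delta}\Big)$$

single-example iterations. With probability $1-\delta$, no direction of the rank-$k$ subspace then has edge above $\gamma$. Existing Euclidean guarantees for small stochastic gradients give at best $k^2/\gamma^2$ in the worst case, whatever the fixed preconditioner. For the logistic loss, small $\gamma,\delta$ and large $m$, we show that any algorithm must read $\Omega(k\gamma^{-2}\log(k/\delta))$ labels. In that range, our iteration count is optimal up to the last squared logarithm.

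## 1 Introduction

Stochastic methods suit large scale classification because an iteration touches a single example. This advantage is lost if the number of iterations grows linearly with the training set.

Bel Haj Ali, Barlaud and Nock [1] introduced SLND, which preconditions stochastic gradients by a rank-$k$ inverse Hessian. Their Theorem 2 reaches a target risk in $O(m/\gamma^2)$ iterations under a Weak Separability Assumption (WSA): the direction given by each sampled example has edge at least $\gamma$. The step size in its proof is computed from all $m$ examples.

Later work offers three relevant approaches. The first uses stronger structure, such as well-conditioned curvature for subsampled Newton methods [2] or a positive margin for stochastic gradient descent (SGD) [3].

The second is importance sampling, in particular by Lewis weights [4]. Weighted and preconditioned SGD [5] solves $\ell_1$ regression to relative error $\varepsilon$ in $O(k^2/\varepsilon^2)$ iterations, and acceleration lowers the dependence on $k$ further [6]. For that problem, $\tilde O(k/\varepsilon^2)$ labels suffice [7, 8]. Logistic regression has coresets of size nearly linear in $k$ [9, 10], but their size also grows with a parameter that is infinite on separable data. These results control values of the objective and do not bound the edge.

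The third approach makes the gradient small directly. Recursive regularization [11, 12] reaches Euclidean gradient norm $\varepsilon$ with a statistical cost of $\tilde O(G^2/\varepsilon^2)$ samples, where $G^2$ is the total variance. For the edge, this gives $\tilde O(k^2/\gamma^2)$ (Section 3.3). Random tilting [13] needs no smoothness, at the price of another factor of the dimension. The non-Euclidean methods of [14, 15, 16] use exact gradients.

Our contributions are the following.

(i) We define H-SLND, a variant of SLND with importance sampling and a hyperbolic update. Its step sizes are fixed in advance, and each iteration reads one label and evaluates one derivative of the loss.

(ii) For smooth Lipschitz convex losses with a mild tail condition, we prove that $\tilde O(k/\gamma^2)$ iterations bring the edge of every direction of the subspace below $\gamma$, on every training set (Theorem 3). Risk bounds follow, with or without weak separability. The main tool is a high-probability bound on the $\ell_\infty$ norm of the last gradient, whose leading term depends on the second moment of a single coordinate (Proposition 6).

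(iii) For the logistic loss, small $\gamma,\delta$ and large $m$, we prove that the dependence on $k$ and $\gamma$ is optimal up to logarithms when labels read are counted (Theorem 5).

Section 2 presents the risks and the edge, Section 3 the algorithm, and Section 4 its analysis. Section 5 concludes, and the Appendix proves the two theorems.

## 2 Calibrated risks and their edge

As in [1], classes are learned one against the rest, so we fix one class and take labels $y_i\in\{-1,+1\}$. The iterates of SLND stay in the $k$-dimensional range of its low-rank inverse Hessian $\mathcal H^*$. We work in this subspace, although any other would do, and write $x_i\in\mathbb R^k$ for the projected examples. We assume that they span $\mathbb R^k$. Examples that project to zero only add a constant to the risk and are discarded. Put

$$R(w)=\frac1m\sum_{i=1}^mF(y_i x_i^\top w),\qquad N(v)=\sum_{i=1}^m|x_i^\top v|.$$

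A calibrated loss has $F'=f-1$, where $f:\mathbb R\to[0,1]$ is an increasing link. For an accuracy $\gamma\in(0,1]$, we use only the following assumption.

**(L)** $F$ is convex and differentiable, $|F'|\le1$, $F'$ is $\beta$-Lipschitz, and
$$\Delta=1+\sup_z\big(F(0)-F(z)-\gamma|z|/2\big)<\infty .$$

The two losses studied in [1] are the logistic loss $\ln(1+e^{-z})$ and the calibrated hinge loss $\max(0,-z)-\ln(2+|z|)$. Both have $\beta=1/4$ and $F(0)-F(z)\le\ln(1+|z|)$, so both satisfy (L) with $\Delta\le1+\ln(2/\gamma)$. The risk need not have a minimizer or be bounded below. The squared loss is not covered.

Give example $i$ the weight $p_i(w)=-F'(y_ix_i^\top w)$. The *edge* of a direction $v\ne0$ at $w$, and the edge of $w$, are

$$\Gamma(w;v)=\frac{\sum_ip_i(w)\,y_ix_i^\top v}{N(v)},\qquad \Gamma(w)=\max_{v\neq0}\Gamma(w;v).\tag{1}$$

**Remark.** By $\ell_1$–$\ell_\infty$ duality, $\Gamma(w)\le\gamma$ if and only if the optimality equations $\sum_ip_iy_ix_i=0$ can be met by changing each weight by at most $\gamma$. The edge is invariant under linear changes of features.

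## 3 H-SLND: a hyperbolic low-rank Newton descent

### 3.1 Computing the preconditioner

We first compute approximate Lewis weights (Lemma 1). These are numbers $\lambda_i\in(0,2]$ such that

$$H=\sum_i\frac{x_ix_i^\top}{\lambda_i},\qquad x_i^\top H^{-1}x_i\le\lambda_i^2,\qquad k\le K:=\sum_i\lambda_i\le2k.\tag{2}$$

All examples are drawn independently, example $i$ with probability $\lambda_i/K$.

Like SLND, we estimate the curvature on a subset. For a failure probability $\delta$, draw $D=\lceil8K\ln(6K/\delta)\rceil$ indices $j_1,\dots,j_D$ and set

$$\hat H=\frac KD\sum_{l=1}^D\frac{x_{j_l}x_{j_l}^\top}{\lambda_{j_l}^2},\qquad b_l=\frac{\hat H^{-1}x_{j_l}}{\lambda_{j_l}},\qquad B=[b_1,\dots,b_D].\tag{3}$$

If $\hat H$ is singular, we use its pseudo-inverse. The classifier will be a combination of the Newton directions $b_l$. No label has been used so far, so all classes can share this preprocessing.

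### 3.2 The update

Let $\sigma=\gamma/2$ and $F_\sigma(z)=F(z)+\sigma\sqrt{z^2+\sigma^2}$. Start from $c_0=\theta_0=0\in\mathbb R^D$. At iteration $t=0,\dots,T-1$, draw an example $i$, put $x_i^*=B^\top x_i$, and compute

$$z_t=c_t+\mu_t\sinh\theta_t,\qquad \hat g_t=\frac K{\lambda_i}\,F_\sigma'\big(y_i\,z_t^\top x_i^*\big)\,y_i\,x_i^*,\tag{4}$$

where $\sinh$ acts on each coordinate. Then update

$$c_{t+1}=(1-a)c_t+az_t,\qquad \theta_{t+1}=\frac{1-a}{1+a}\Big(\theta_t-\frac{2a}{\rho}\hat g_t\Big),\qquad \mu_{t+1}=(1-a)\mu_t.\tag{5}$$

The output is $w_T=Bc_T$. With $\nu=m\max_i\lambda_i\in[k,2m]$, the parameters are

$$\varepsilon=\frac\gamma{18},\quad \Lambda=\ln\frac{4D}\delta,\quad \rho=\frac\varepsilon{8\Lambda},\quad \mu_0=\frac{m\Delta}\rho,$$

$$S=2\Lambda+\ln\Big(1+\frac{32\Lambda(1+\beta)\nu\Delta}{\varepsilon^2}\Big),\quad T=\Big\lceil\frac{4032\,K\Lambda S^2}{\varepsilon^2}\Big\rceil,\quad a=\frac ST.\tag{6}$$

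### 3.3 Remarks

*Relation to SLND.* We have $BB^\top=(D/K)\hat H^{-1}$. If $\sinh$ is replaced by the identity, (4)–(5) therefore become an importance-sampled SLND with momentum and geometrically decreasing steps. Some change to SLND is needed to control $\Gamma$. If $x_1=e_1$ and all other examples equal $e_2$, its edge stays at least $1/2$ until $x_1$ is drawn. This takes $m$ uniform draws on average.

*Why a fixed Euclidean metric loses a factor $k$.* Suppose gradients of $mR$ are measured in the norm $\|g\|_P=(g^\top Pg)^{1/2}$. Let $G^2$ bound the second moment of their single-example estimates, and let $C$ be the smallest constant such that $g^\top v\le C\|g\|_PN(v)$ for all $g,v$. A guarantee of $G^2/\varepsilon^2$ samples for norm $\varepsilon$ becomes $C^2G^2/\gamma^2$ samples for edge $\gamma$. Lewis sampling with $P=H^{-1}$ achieves $CG\le 2k$.

No choice does substantially better. Take $n$ copies of each basis vector of $\mathbb R^k$ and the logistic loss. At $w=0$, every sampling distribution has $G\ge\frac n2\sum_l\sqrt{P_{ll}}$, while $C\ge1/(n\min_l\sqrt{P_{ll}})$. Hence $CG\ge k/2$. In contrast, each coordinate of $\hat g_t$ has second moment $O(k)$, and this is the quantity that governs (5).

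*Cost.* Given the projected examples, preprocessing takes $O(mk^2\log\log m+Dk^2)$ operations. An iteration takes $O(D)$ operations once $x_i^*$ is known. Computing $x_i^*$ takes $O(kD)$, so with ordinary matrix multiplication the gain over the Euclidean bounds is in iterations, derivatives and labels rather than arithmetic. The draws do not depend on the iterates, so these products can also be batched and computed by fast matrix multiplication.

*Origin of the ingredients.* The $\sinh$ link is that of exponentiated gradient with signed weights [17, 18]. Multiplicative updates controlled by coordinatewise second moments are used in [19]. Shrinking the scale geometrically follows the idea of recursive regularization [11]. Our potential is a non-Euclidean relative of the Moreau envelope used in [20].

## 4 Convergence analysis of H-SLND

### 4.1 Properties of the preconditioner

The next two lemmas are essentially due to Cohen and Peng [4]; see also [6]. We prove them in the form we need.

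**Lemma 1.** *Weights satisfying (2) can be computed in $O(\log\log(4m))$ passes of $O(mk^2)$ operations each.*

**Proof.** For positive weights $\lambda$, let $H(\lambda)=\sum_ix_ix_i^\top/\lambda_i$ and $\tau_i(\lambda)=(x_i^\top H(\lambda)^{-1}x_i)^{1/2}$. If $e^{-r}\lambda\le\lambda'\le e^r\lambda$, then $e^{-r/2}\tau(\lambda)\le\tau(\lambda')\le e^{r/2}\tau(\lambda)$.

Start from $\lambda=\tau(\mathbf 1)$. In coordinates where $H(\mathbf 1)=I$, we have $\lambda_i=\|x_i\|_2\le1$, so $I\preceq H(\lambda)\preceq mI$ and $m^{-1/2}\lambda\le\tau(\lambda)\le\lambda$. Each iteration $\lambda\leftarrow\tau(\lambda)$ at least halves $\max_i|\ln(\tau_i(\lambda)/\lambda_i)|$. After the stated number of passes, $2^{-1/4}\lambda\le\tau(\lambda)\le2^{1/4}\lambda$.

The leverage scores $\ell_i=\tau_i(\lambda)^2/\lambda_i$ lie in $[0,1]$ and sum to $k$. The weights $\lambda'=\sqrt2\,\lambda$ satisfy $\tau(\lambda')=2^{1/4}\tau(\lambda)\le\lambda'$ and $\ell_i\le\lambda_i'\le2\ell_i$, which gives (2). ∎

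Write $x_i^\circ=H^{-1/2}x_i/\lambda_i$. Then

$$\|x_i^\circ\|_2\le1,\qquad\sum_i\lambda_i\,x_i^\circ x_i^{\circ\top}=I.\tag{7}$$

**Lemma 2.** *With probability at least $1-\delta/2$, we have $\|H^{1/2}b_l\|_2\le2$ for all $l$, and every $v\in\mathbb R^k$ can be written $v=B\alpha$ with $\|\alpha\|_1\le9N(v)$.*

**Proof.** Use coordinates where $H=I$. Then $\hat H$ is a sum of independent positive semidefinite matrices of norm at most $K/D$, and $\mathbb E\hat H=I$. By the matrix Chernoff bound [21, Theorem 1.1], $\hat H\succeq I/2$ except with probability $ke^{-D/(8K)}$. On this event $\|b_l\|_2\le2$, and $v=B\alpha$ for $\alpha_l=(K/D)\,v^\top x^\circ_{j_l}$.

To bound $\|\alpha\|_1$, let
$$Y=\sup_{N(v)=1}\Big|\sum_l|v^\top x^\circ_{j_l}|-\frac DK\Big|,\qquad Z=\sum_ls_lx^\circ_{j_l},$$
where the $s_l$ are independent uniform signs. Symmetrization and contraction [22, Lemma 6.3 and Theorem 4.12] each cost a factor 2 inside a convex increasing function. Thus
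$$\mathbb Ee^{Y/4}\le\mathbb E\sup_{N(v)=1}e^{|v^\top Z|}.$$

Let $N(v)=1$. By (7), $\|v\|_2^2=\sum_i\lambda_i(v^\top x_i^\circ)^2\le\|v\|_2N(v)$, so $\|v\|_2\le1$. The numbers $\lambda_i|v^\top x_i^\circ|$ therefore sum to one and are at most $\lambda_i$. Since $v^\top Z=\sum_i\lambda_i(v^\top x_i^\circ)(Z^\top x_i^\circ)$, Jensen's inequality gives
$$e^{|v^\top Z|}\le\sum_i\lambda_ie^{|Z^\top x_i^\circ|}.$$

Each $Z^\top x_i^\circ$ is a sum of $D$ independent symmetric variables in $[-1,1]$ of variance at most $1/K$. Using $\cosh t\le1+t^2$ on $[-1,1]$, we get $\mathbb Ee^{Y/4}\le2Ke^{D/K}$. So $Y\le8D/K$ except with probability $2Ke^{-D/K}$, and then $\|\alpha\|_1\le9N(v)$ for all $v$. The two failure probabilities add up to at most $3Ke^{-D/(8K)}\le\delta/2$. ∎

### 4.2 Weak separability

In the notation (1), the assumption of [1] concerns a run of SLND:

- **(WSA)** At every iteration, $\Gamma(w_t;\mathcal H^*x_{i_t})\ge\gamma_0$, where $i_t$ is the example drawn.

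We also consider a version that is a property of the data alone:

- **(WSA$(F^\circ,\gamma)$)** Every $w\in\mathbb R^k$ with $R(w)>F^\circ$ has $\Gamma(w)>\gamma$.

The second version concerns all classifiers above the target risk, but it only asks that a good direction exist. The example drawn need not supply it. Our theorem uses neither version, and its corollary treats both.

### 4.3 Convergence theorem

**Theorem 3.** *Let $\gamma\in(0,1]$ and $\delta\in(0,1/2]$, and let $F$ satisfy (L). On every training set, H-SLND makes*

$$T=O\Big(\frac k{\gamma^2}\,\log\frac k\delta\;\log^2\frac{(1+\beta)\nu\Delta}{\gamma\delta}\Big)$$

*iterations, where $\nu\le2m$. With probability at least $1-\delta$, its output satisfies*

$$\Gamma(w_T)\le\gamma\tag{8}$$

*and*

$$R(w_T)\le R(u)+\frac\gamma m\sum_{i=1}^m|x_i^\top u|+\frac{\gamma^2}4\qquad\text{for all }u\in\mathbb R^k.\tag{9}$$

The bound on $T$ involves no margin, no condition number and no norm of a minimizer. The sample size enters only through $\log\nu$, and it disappears when all weights $\lambda_i$ are $O(k/m)$.

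To compare with [1], let $s_t=(y_jx_j^\top\mathcal H^*x_{i_t})_{j\le m}$ and $p_t=(p_j(w_t))_{j\le m}$. The step analyzed there, in its equation (23), has a free parameter $r\in(0,1)$ and can be written

$$w_{t+1}=w_t+\eta_t\,\mathcal H^*x_{i_t},\qquad\eta_t=\frac{2(1-r)\,p_t^\top s_t}{\beta\|s_t\|_2^2}.\tag{10}$$

**Corollary 4.** *On the event of Theorem 3, the following hold.*

*(a) If the data satisfy WSA$(F^\circ,\gamma)$, then $R(w_T)\le F^\circ$.*

*(b) If $w^\circ$ ends a run of (10), of any length, that starts at $0$ and satisfies (WSA), then*
$$R(w_T)\le R(w^\circ)+\frac\gamma{r\gamma_0}\big(F(0)-R(w^\circ)\big)+\frac{\gamma^2}4.$$

**Proof.** Part (a) follows from (8). For (b), smoothness and (WSA) give, at each step of (10),
$$m\big(R(w_t)-R(w_{t+1})\big)\ge\eta_tp_t^\top s_t-\frac\beta2\eta_t^2\|s_t\|_2^2=r\eta_tp_t^\top s_t\ge r\gamma_0N(w_{t+1}-w_t).$$
Summing yields $N(w^\circ)/m\le(F(0)-R(w^\circ))/(r\gamma_0)$. Apply (9) with $u=w^\circ$. ∎

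For example, take $r=1/2$, which optimizes the bound of [1], and $\gamma=\gamma_0/200$. Up to the additive term $\gamma^2/4$, H-SLND achieves 99% of the decrease of any such run in $\tilde O(k/\gamma_0^2)$ iterations.

### 4.4 A lower bound

Consider randomized algorithms that know all the $x_i$, have unlimited computing power, and adaptively read at most $T$ labels. H-SLND is one of them.

**Theorem 5.** *Take the logistic loss, $0<\gamma\le1/200$, $0<\delta\le1/100$, and $m=kn$ with $n\ge\gamma^{-2}\ln(2k/\delta)$. There are examples $x_1,\dots,x_m\in\mathbb R^k$ and a level $F^\circ$ with the following properties.*

*(a) If an algorithm achieves $\Gamma(w)\le\gamma$ with probability at least $1-\delta$ for every labelling, then $T\ge k\ln(k/\delta)/(40000\gamma^2)$.*

*(b) If it achieves $R(w)\le F^\circ$ with probability at least $1-\delta$ for every labelling satisfying WSA$(F^\circ,\gamma)$, then $T\ge k/(40000\gamma^2)$.*

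**Remark.** Labels enter a calibrated risk only through $\sum_iy_ix_i$ [23]. If labels were the only cost, one could estimate this vector by sampling and then optimize with repeated passes over all $m$ examples. Theorem 3 shows that the number of derivative evaluations can also be kept near the lower bound.

## 5 Conclusion

For losses satisfying (L), H-SLND reaches edge $\gamma$ in every direction of the rank-$k$ subspace after $\tilde O(k/\gamma^2)$ single-example iterations, with no separability assumption. In the range of Theorem 5, only a squared logarithm separates this from the lower bound. We do not know whether that factor is needed.

The result is most useful when $\gamma\gg\sqrt{k/m}$. For much smaller $\gamma$, batch methods can be faster. We have not optimized the constants, and we report no experiments.

## 6 Appendix: proofs of Theorems 3 and 5

### 6.1 Small gradients in the maximum norm

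We first analyze the update (5) for a general convex function. We write $\mathbb E_t$ for the expectation given all draws before iteration $t$.

**Proposition 6.** *Let $g:\mathbb R^D\to\mathbb R$ be convex and differentiable, with $g(0)-\inf g\le A$ for some $A>0$. Suppose that*
$$g(c+\tau e_l)\le g(c)+\tau\,\partial_lg(c)+L\tau^2/2\qquad\text{for all }c,\tau,l.$$
*Run (5) from $c_0=\theta_0=0$, with $z_t=c_t+\mu_t\sinh\theta_t$ and any estimates satisfying*
$$\mathbb E_t\hat g_t=\nabla g(z_t),\qquad|\hat g_{t,l}|\le M,\qquad\mathbb E_t\hat g_{t,l}^2\le G^2\quad\text{for all }l.$$
*For $\varepsilon>0$ and $\delta'\in(0,1)$, set*
$$\Lambda=\ln\frac{2D}{\delta'},\quad\rho=\frac\varepsilon{8\Lambda},\quad\mu_0=\frac A\rho,\quad S=2\Lambda+\ln\Big(1+\frac{8\Lambda LA}{\varepsilon^2}\Big),\quad a=\frac ST.$$
*If*
$$T\ge\max\Big\{\frac{448\,G^2\Lambda S^2}{\varepsilon^2},\ \frac{40\,M\Lambda S}\varepsilon,\ 5S\Big\},$$
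*then $\|\nabla g(c_T)\|_\infty\le\varepsilon$ with probability at least $1-\delta'$.*

**Proof.** Dividing $g,\hat g_t,A,L,M,G,\varepsilon$ by $\rho$ changes neither the iterates nor the hypotheses. We may therefore assume $\rho=1$, so that $\varepsilon=8\Lambda$ and $\mu_0=A$. The conditions on $T$ become

$$7Ta^2G^2\le\Lambda,\qquad5aM\le1,\qquad a\le1/5.\tag{11}$$

**• The potential.** Let $\psi(\theta)=\sum_l\cosh\theta_l$. The conjugate of $\mu\psi$ is
$$\varphi_\mu(v)=\sup_\theta\{\theta^\top v-\mu\psi(\theta)\}=\sum_l\Big(v_l\operatorname{arsinh}\frac{v_l}\mu-\sqrt{\mu^2+v_l^2}\Big).$$
It satisfies $\varphi_\mu(v)=\mu\varphi_1(v/\mu)$ and $\nabla\varphi_\mu(v)=\operatorname{arsinh}(v/\mu)$.

Denote the Bregman divergence of $\psi$ by $\Psi(\theta,h)=\psi(\theta+h)-\psi(\theta)-h^\top\sinh\theta$. Since $|\sinh|\le\cosh$,

$$\Psi(\theta,h)\le\sum_l\big(e^{|h_l|}-1-|h_l|\big)\cosh\theta_l\le\sum_lh_l^2\cosh\theta_l\qquad\text{if }\|h\|_\infty\le1.\tag{12}$$

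Put $\zeta_t=\frac{1+a}{1-a}\theta_t$, so that $\zeta_{t+1}=\theta_t-2a\hat g_t$. Define

$$J_t(u)=g(c_t)-g(u)-\tfrac12\varphi_{\mu_t}(u-c_t)+\tfrac12\big[\mu_t\psi(\zeta_t)-\zeta_t^\top(u-c_t)\big],\qquad Q_t=\max_uJ_t(u).$$

The maximum is attained at a unique point, because $g$ is convex and bounded below and $\varphi_\mu$ is strictly convex and superlinear. The estimates $\hat g_t$ are bounded, so all random variables below are bounded.

We drop the index $t$ and mark time $t+1$ by a superscript $+$. Let $u^*$ maximize $J$, and put $v^*=u^*-c$ and $\omega=\nabla\varphi_\mu(v^*)$. Optimality gives $\nabla g(u^*)=-(\omega+\zeta)/2$, and conjugacy gives $\varphi_\mu(v^*)=\omega^\top v^*-\mu\psi(\omega)$. Hence
$$Q=\big[g(c)-g(u^*)-\nabla g(u^*)^\top(c-u^*)\big]+\tfrac\mu2\big(\psi(\omega)+\psi(\zeta)\big).$$
The bracket is nonnegative and $\psi(\zeta)\ge\psi(\theta)$. Therefore

$$Q\ge\tfrac\mu2\big(\psi(\omega)+\psi(\theta)\big)>0.\tag{13}$$

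**• One step against a fixed point.** Fix $u$. Put $v=u-c$, $d=z-c=\mu\sinh\theta$ and $v^+=u-c^+=v-ad$. Note that $d-v=z-u$. We bound the three parts of $J^+(u)$ in turn.

First, convexity of $g$ gives
$$g(c^+)-g(u)\le(1-a)\big(g(c)-g(u)\big)+a\nabla g(z)^\top(z-u).\tag{14}$$

Second, $v/\mu=(1-a)v^+/\mu^++a\,d/\mu$, so convexity of $\varphi_1$ gives $\varphi_\mu(v)\le\varphi_{\mu^+}(v^+)+a\varphi_\mu(d)$. Since $\nabla\varphi_\mu(d)=\theta$, we also have $\varphi_\mu(d)\le\varphi_\mu(v)+\theta^\top(z-u)$. Thus
$$-\varphi_{\mu^+}(v^+)\le-(1-a)\varphi_\mu(v)+a\,\theta^\top(z-u).\tag{15}$$

Third, expand $\psi$ at $\theta$ and use $(1-a)d-v^+=z-u$:
$$\mu^+\psi(\zeta^+)-\zeta^{+\top}v^+=(1-a)\big[\mu\psi(\theta)-\theta^\top v\big]+a(\theta-2\hat g)^\top(z-u)+\mu^+\Psi(\theta,-2a\hat g).$$
The bracket is a convex function of $\theta$ with gradient $z-u$. It is therefore at most $\mu\psi(\zeta)-\zeta^\top v+(\theta-\zeta)^\top(z-u)$. As $(1-a)(\theta-\zeta)=-2a\theta$, we obtain
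$$\mu^+\psi(\zeta^+)-\zeta^{+\top}v^+\le(1-a)\big[\mu\psi(\zeta)-\zeta^\top v\big]-a(\theta+2\hat g)^\top(z-u)+\mu^+\Psi(\theta,-2a\hat g).\tag{16}$$

Add (14), half of (15) and half of (16). The terms in $\theta^\top(z-u)$ cancel. With $\xi=\hat g-\nabla g(z)$, this leaves

$$J^+(u)\le(1-a)J(u)+a\,\xi^\top(u-z)+\tfrac{\mu^+}2\Psi(\theta,-2a\hat g)\qquad\text{for all }u.\tag{17}$$

**• Controlling the noise.** The function $J(u)+\frac12\varphi_\mu(u-c)$ is concave and has gradient $\omega/2$ at $u^*$. So
$$J(u)\le Q-\tfrac12\big[\varphi_\mu(v)-\varphi_\mu(v^*)-\omega^\top(v-v^*)\big].$$
By conjugacy, for every vector $h$,
$$\sup_v\Big\{h^\top(v-v^*)-\big[\varphi_\mu(v)-\varphi_\mu(v^*)-\omega^\top(v-v^*)\big]\Big\}=\mu\Psi(\omega,h).$$
Take $h=2a\xi/(1-a)$ and maximize (17) over $u$:

$$Q^+\le(1-a)Q+a\,\xi^\top(u^*-z)+\tfrac{\mu^+}2\big[\Psi(\omega,h)+\Psi(\theta,-2a\hat g)\big].$$

The vectors $u^*,z,\omega,\theta$ are determined before the current draw, so the term linear in $\xi$ has conditional mean zero. By (11), every coordinate of $h$ and of $2a\hat g$ has absolute value at most $5aM\le1$. Its conditional second moment is at most $\frac{25}4a^2G^2\le7a^2G^2$. Now (12) and (13) give

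$$\mathbb E_t\frac{Q_{t+1}}{\mu_{t+1}}\le(1+7a^2G^2)\,\frac{Q_t}{\mu_t}.$$

Since $\varphi_\mu\ge-\mu D$, we have $Q_0\le A+\mu_0D\le2D\mu_0$. By (11), $\mathbb E[Q_T/\mu_T]\le2De^\Lambda=\delta'e^{2\Lambda}$. Markov's inequality shows that, with probability at least $1-\delta'$,

$$Q_T\le e^{2\Lambda}\mu_T.\tag{18}$$

**• From the potential to the gradient.** By the Fenchel–Young inequality,
$$Q_T\ge g(c_T)-g(u)-\varphi_{\mu_T}(u-c_T)\qquad\text{for all }u.$$
Fix a coordinate $l$, and let $u=c_T\pm\tau e_l$ with $\tau=Q_T$ and the sign opposite to that of $\partial_lg(c_T)$. Since $\varphi_\mu(\pm\tau e_l)\le\tau\operatorname{arsinh}(\tau/\mu)-\tau$,
$$\tau\ge\tau|\partial_lg(c_T)|-\frac{L\tau^2}2-\tau\operatorname{arsinh}\frac\tau{\mu_T}+\tau .$$
Dividing by $\tau$ gives
$$|\partial_lg(c_T)|\le\operatorname{arsinh}\frac{Q_T}{\mu_T}+\frac{LQ_T}2 .$$
Under (18), the first term is at most $2\Lambda+\ln3\le4\Lambda=\varepsilon/2$. The second is at most $\frac12LAe^{2\Lambda-S}\le\varepsilon/2$, because $\mu_T\le Ae^{-S}$ and $e^{S-2\Lambda}\ge LA/\varepsilon$. This holds for every $l$. ∎

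### 6.2 Proof of Theorem 3

Condition on a subset for which the conclusions of Lemma 2 hold. Let
$$\Phi(w)=\sum_iF_\sigma(y_ix_i^\top w),\qquad g(\alpha)=\Phi(B\alpha).$$

**• Hypotheses of Proposition 6.** The loss $F_\sigma$ is convex, $|F_\sigma'|\le3/2$, and $F_\sigma'$ is $(1+\beta)$-Lipschitz. Moreover

$$mR(w)+\sigma N(w)\le\Phi(w)\le mR(w)+\sigma N(w)+m\sigma^2.\tag{19}$$

By the definition of $\Delta$, it follows that $g(0)-\inf g\le A:=m\Delta$.

Put $b_l^\circ=H^{1/2}b_l$. Then $\|b_l^\circ\|_2\le2$ and $x_i^\top b_l=\lambda_i\,x_i^{\circ\top}b_l^\circ$. The estimate (4) is unbiased, and $|\hat g_{t,l}|\le\frac32K|x_i^{\circ\top}b_l^\circ|$. By (7),
$$|\hat g_{t,l}|\le3K=:M,\qquad\mathbb E_t\hat g_{t,l}^2\le\frac94K\sum_i\lambda_i(x_i^{\circ\top}b_l^\circ)^2\le9K=:G^2.$$
Along coordinate $l$, the derivative of $g$ has Lipschitz constant at most
$$(1+\beta)\sum_i\lambda_i^2(x_i^{\circ\top}b_l^\circ)^2\le4(1+\beta)\nu/m=:L.$$

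With these values and $\delta'=\delta/2$, the parameters of Proposition 6 are those of Section 3.2. The first of its three bounds on $T$ is the largest, and (6) meets it. Together with Lemma 2, this gives $\|\nabla g(c_T)\|_\infty\le\varepsilon=\sigma/9$ with probability at least $1-\delta$. The stated order of $T$ follows from $K\le2k$, $\Lambda=O(\log(k/\delta))$ and $k\le\nu$.

**• The edge.** Write any $v\in\mathbb R^k$ as $B\alpha$ with $\|\alpha\|_1\le9N(v)$. Then

$$|\nabla\Phi(w_T)^\top v|=|\nabla g(c_T)^\top\alpha|\le\sigma N(v).\tag{20}$$

Since $|F_\sigma'-F'|\le\sigma$, we get $|m\nabla R(w_T)^\top v|\le2\sigma N(v)=\gamma N(v)$. This is (8).

**• The risk.** Convexity and (20) give $\Phi(w_T)\le\Phi(u)+\sigma N(w_T)+\sigma N(u)$. Apply the left inequality of (19) to $w_T$ and the right one to $u$. The terms $\sigma N(w_T)$ cancel, leaving
$$mR(w_T)\le mR(u)+2\sigma N(u)+m\sigma^2.$$
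This is (9). ∎

### 6.3 Proof of Theorem 5

The proof is a reduction from estimating biased coins, a standard source of lower bounds on labels (compare [7, 8]).

**• The instance.** Block $l$ consists of $n$ copies of $e_l$, for $l=1,\dots,k$. Let $q_l$ be its fraction of positive labels, let $f(z)=1/(1+e^{-z})$, and let $\mathrm{kl}$ be the binary relative entropy. Direct computation gives

$$\Gamma(w)=\max_l|q_l-f(w_l)|,\qquad R(w)=\frac1k\sum_l\Big[\ln2-\mathrm{kl}(q_l,\tfrac12)+\mathrm{kl}(q_l,f(w_l))\Big].$$

Draw independent uniform signs $\kappa_l$. Make each label in block $l$ positive independently with probability $\frac12+b\kappa_l$, where $b=20\gamma\le1/10$. Let $\mathcal E$ be the event that $|q_l-\frac12-b\kappa_l|\le\gamma$ for all $l$. By Hoeffding's inequality, $\mathbb P(\mathcal E)\ge1-\delta$.

**• What the algorithm learns.** We may assume that no label is read twice. Let $X_l$ be the sum of the labels read in block $l$, multiplied by $\ln\frac{1+2b}{1-2b}\le5b$. The likelihood factorizes over blocks. So, given the labels read and the algorithm's randomness, the signs $\kappa_l$ are independent, with log-odds $X_l$ and means $\tanh(X_l/2)$.

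Given the signs and the past, a new label in block $l$ has mean $2b\kappa_l$. Therefore

$$\frac1k\sum_l\mathbb E\Big[|X_l|\tanh\frac{|X_l|}2\Big]=\frac1k\sum_l\mathbb E[\kappa_lX_l]\le\frac{10b^2T}k=\frac{4000\gamma^2T}k=:\iota.\tag{21}$$

**• Part (a).** On $\mathcal E$, the inequality $\Gamma(w)\le\gamma$ forces $\kappa_lw_l>0$ for all $l$. The algorithm thus recovers all signs with probability at least $1-2\delta$.

Let $\bar X=\frac1k\sum_l|X_l|$. Since $x\tanh(x/2)\ge x-1$ for $x\ge0$, (21) gives $\mathbb E\bar X\le1+\iota$. So $\bar X\le2+2\iota$ with probability at least $1/2$. The conditional probability of recovering all signs is at most
$$\prod_l\big(1+e^{-|X_l|}\big)^{-1}\le\big(1+ke^{-\bar X}\big)^{-1}.$$
With $W=ke^{-2-2\iota}$, we obtain $\frac12\cdot\frac W{1+W}\le2\delta$, hence $W\le5\delta$. As $k/\delta\ge100$,
$$2\iota\ge\ln(k/\delta)-2-\ln5\ge\tfrac15\ln(k/\delta).$$
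This proves (a).

**• Part (b).** Let $F^\circ=\ln2-700\gamma^2$. We have $2t^2\le\mathrm{kl}(\frac12+t,\frac12)\le2t^2/(1-4t^2)$, so on $\mathcal E$
$$722\gamma^2\le\mathrm{kl}(q_l,\tfrac12)\le923\gamma^2.$$
If in addition $\Gamma(w)\le\gamma$, then $f(w_l)\in[0.39,0.61]$, and
$$\mathrm{kl}(q_l,f(w_l))\le\frac{\gamma^2}{f(w_l)(1-f(w_l))}\le5\gamma^2.$$
Hence $R(w)\le F^\circ$. So every labelling that occurs on $\mathcal E$ satisfies WSA$(F^\circ,\gamma)$.

On $\mathcal E$, a block with $\kappa_lw_l\le0$ has risk at least $\ln2$. Reaching $F^\circ$ therefore requires the correct sign on a fraction at least $700/923>3/4$ of the blocks. The expected fraction of correct signs is then at least $\frac34(1-2\delta)\ge0.7$.

On the other hand, $\tanh^2(x/2)\le\frac x2\tanh(x/2)$. By the Cauchy–Schwarz inequality and (21), this expected fraction is at most
$$\frac12+\frac1{2k}\sum_l\mathbb E\tanh\frac{|X_l|}2\le\frac12+\frac12\sqrt{\iota/2}.$$
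Thus $\iota\ge0.32$, which proves (b). ∎
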